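# Optimal Rates and Second-Order Accuracy of a Frequency Domain Bootstrap for Nonlinear Stationary Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling periodograms of subsamples is known to be consistent for spectral means and ratio statistics of nonlinear time series. We determine how accurate it can be made, for arbitrary weight functions of bounded variation. Under eight moments, a rescaled version has error of order $n^{-\alpha/(2\alpha+1)}$, where $\alpha\ge1$ describes the decay of the second and fourth order cumulants. For spectral means this rate is minimax optimal. Under stronger moment and dependence conditions and a Cramér condition, a studentized version is second-order correct. Its error is $O_P(n^{-3/4+\varepsilon})$ if the weight function is smooth at the origin, and an analytic calibration reduces it to $O_P(n^{-1+\varepsilon})$ for every weight function. The proofs rest on a Berry–Esseen bound and an Edgeworth expansion for quadratic forms of nonlinear processes with non-summable coefficients.

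## 1. Introduction

Sample autocovariances, sample autocorrelations and the empirical spectral distribution function are all weighted integrals, or ratios of weighted integrals, of the periodogram
$$I_n(\lambda)=\frac1{2\pi n}\Big|\sum_{t=1}^nX_te^{-i\lambda t}\Big|^2,\qquad\lambda\in[-\pi,\pi].$$
Their limit laws are Gaussian. A bootstrap for such statistics should therefore be judged by whether it improves on a normal approximation with estimated variance.

The multiplicative periodogram bootstrap of Franke and Härdle (1992) generates independent ordinates. Using expansions of Janas (1994), Dahlhaus and Janas (1996) showed that it beats the normal approximation for ratio statistics of linear processes whose innovations have third moment zero. For nonlinear processes it is in general inconsistent. Meyer, Paparoditis and Kreiss (2018), cited below as MPK, repaired this by averaging randomly drawn periodograms of subsamples of length $b$. Their Theorem 4.4 states that the Kolmogorov distance between the bootstrap law and the true law is $o_P(1)$. It assumes eight moments, summable cumulants, a central limit theorem and $b^3/n\to0$. Yu, Kaiser and Nordman (2023) obtained consistency under weaker conditions. Multivariate, spatial and functional versions are due to Meyer and Paparoditis (2021), Bera, Nordman and Bandyopadhyay (2025), and Rademacher, Kreiss and Paparoditis (2026).

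To our knowledge, no rate and no second-order property has been established for these procedures. In the time domain, Götze and Künsch (1996) proved the rate $n^{-3/4+\varepsilon}$ for the studentized block bootstrap of smooth functions of means. That covers finitely many autocovariances. A general spectral mean, however, involves all lags, with coefficients that may decay only like $1/h$. This also puts it outside the expansions for weakly dependent sums of Götze and Hipp (1983) and Jirak, Wu and Zhao (2020). For quantitative limit theorems in the Gaussian case, see Ben Hariz, Bui and Esstafa (2026).

We keep the resampling step of MPK and replace their $o_P(1)$ by three bounds, each valid for both spectral means and ratio statistics.

* For the roots considered by MPK, a rescaled bootstrap has error $O_P(b^{-\alpha}+\sqrt{b/n})$ whenever $\log^2n\le b\le n/4$. No central limit theorem is assumed. For spectral means, no estimator improves on the resulting rate $n^{-\alpha/(2\alpha+1)}$.
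* For studentized roots the error is $o_P(n^{-1/2})$. It is $O_P(n^{-3/4+\varepsilon})$ for all the statistics named above.
* After a Cornish–Fisher calibration the error is $O_P(n^{-1+\varepsilon})$. Up to $n^\varepsilon$, this is the rate of the bootstrap-$t$ for independent data.

Two ingredients make this possible. First, the increments of the sequentially computed spectral mean have rapidly decaying autocovariances even if the weight function has jumps. This gives a variance estimator with negligible bias. Second, we prove an Edgeworth expansion for functions of independent variables whose interactions decay like $1/|i-j|$. It applies to the original statistic and to its bootstrap version.

Section 2 contains the setting and assumptions, and Section 3 the procedures. The results are stated in Section 4, and Section 5 comments on implementation. All proofs are in the Appendix.

## 2. Spectral Means and Ratio Statistics

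Let $(X_t)_{t\in\mathbb Z}$ be strictly stationary with mean zero, autocovariance function $\gamma$ and spectral density $f$. For a weight function $\chi$ of bounded variation, put
$$M(\chi,g)=\int_{-\pi}^\pi\chi(\lambda)g(\lambda)\,d\lambda,\qquad R(\chi,g)=\frac{M(\chi,g)}{M(1,g)}.$$
Since $f$ and $I_n$ are even, we may take all weight functions to be even. Quotients with denominator zero are set to zero.

Write $\langle h\rangle=1+|h|$. The coefficients $a_h=a_h(\chi)=(2\pi)^{-1}\int\chi(\lambda)\cos(h\lambda)\,d\lambda$ satisfy $|a_h|\le C/\langle h\rangle$. For a finite interval $J\subset\mathbb Z$ let
$$Q_J(\chi)=\sum_{s,t\in J}a_{s-t}X_sX_t,\qquad Q_t(\chi)=Q_{[1,t]}(\chi)=tM(\chi,I_t),\qquad Q_0=0 .$$

Fix a weight function $\varphi$. An index $\iota\in\{0,1\}$ lets us treat both classes of statistics together. The parameter $\theta$ is $M(\varphi,f)$ if $\iota=0$ and $R(\varphi,f)$ if $\iota=1$. Its estimator $\hat\theta$ has $I_n$ in place of $f$. With $\psi=\varphi-\iota\theta$, the root $L_n=\sqrt n(\hat\theta-\theta)$ satisfies
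$$L_nM(1,I_n)^\iota=\sqrt n\,M(\psi,I_n-f).\tag{2.1}$$
The limiting variance is
$$V(\chi)=\lim_{n\to\infty}\frac{\operatorname{Var}Q_n(\chi)}n=4\pi\int\chi^2f^2+2\pi\iint\chi(\lambda)\chi(\mu)f_4(\lambda,\mu,-\mu)\,d\lambda\,d\mu,\tag{2.2}$$
where $f_4$ is the fourth order cumulant spectrum (see Section 2 of MPK). We write $V(\chi,\chi')$ for the associated bilinear form and set $\tau^2=V(\psi)$.

The series $\sum_ha_h$ converges by the Dirichlet–Jordan theorem. Hence
$$\bar a(r)=\sup_{r'\ge r}\Big|\sum_{h>r'}a_h(\varphi)\Big|\qquad\text{and}\qquad\eta_m=\frac1m\sum_{r=0}^{m-1}\bar a(r)$$
both decrease to zero.

**Example 2.1.** The choice $\varphi=\cos(h\,\cdot)$ gives autocovariances and autocorrelations. The choice $\varphi=\frac12\mathbf 1_{[-x,x]}$ gives the spectral distribution function and its normalized version. In these cases $(\varphi(\lambda)-\varphi(0+))/\lambda$ has bounded variation on $(0,\pi]$. Whenever this holds, integration by parts in the Dirichlet integral gives $\bar a(r)=O(1/r)$, so $\eta_m=O(m^{-1}\log m)$. $\square$

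We measure dependence as in Wu (2005). Let $X_t=G((\zeta_{t+j})_{j\in\mathbb Z})$, where $G$ is measurable and the $\zeta_j$ are i.i.d. random elements. For a function $F$ of the $\zeta_j$, let $\Delta_jF=F-F^{(j)}$, where $F^{(j)}$ is obtained by replacing $\zeta_j$ with an independent copy $\zeta_j'$. Put $\delta_p(h)=\|\Delta_0X_h\|_p$.

**Assumption 1.** For some $\alpha\ge1$ and $K<\infty$, the process belongs to the class $\mathcal P(\alpha,K)$ defined by $\min\{\tau^2,\gamma(0)\}\ge1/K$ and
$$\sum_h\langle h\rangle\delta_8(h)\le K,\qquad\sum_h\langle h\rangle^\alpha|\gamma(h)|\le K,$$
$$\sum_{h_1,h_2,h_3}(1+|h_1|+|h_2|+|h_3|)^\alpha\,|\operatorname{cum}(X_0,X_{h_1},X_{h_2},X_{h_3})|\le K.$$

The second-order results need the following assumption, for a sufficiently large $p\ge10$.

**Assumption 2.**

(i) $\sum_h\langle h\rangle^p\delta_p(h)<\infty$ and $\tau>0$.

(ii) There are $m_0\in\mathbb N$ and $\varrho<1$ such that $E\cos\big(u\Delta_0Q_J(\psi+\iota c)\big)\le\varrho$ for all $|u|\ge1$, all $|c|\le1/m_0$ and all finite intervals $J\supset[-m_0,m_0]$.

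Part (ii) is a Cramér condition. It holds automatically in smooth models.

**Lemma 2.2.** *Let $\sum_h\langle h\rangle\delta_8(h)<\infty$ and $\tau>0$. Suppose that $\zeta_0$ has a Lebesgue density which is positive on an open interval $O$ and zero elsewhere. Suppose that each $X_t$ is almost surely continuously differentiable in $\zeta_0\in O$, and that*
$$\sum_t\Big\|\sup_{\zeta_0\in O'}|\partial X_t/\partial\zeta_0|\Big\|_2<\infty$$
*for every compact interval $O'\subset O$. Then Assumption 2(ii) holds.*

**Remark 2.3.** (i) For $\alpha=1$, the number of moments and the conditions on $\gamma$ and on the fourth order cumulants are those of MPK. The condition on $\delta_8$ replaces their summability of eighth order cumulants and their assumed central limit theorem, and $f$ may have zeros. Our assumptions are thus not implied by theirs. The improvement lies in the conclusions.

(ii) If $\tau>0$, Lemma 2.2 shows that Models I, III and IV of MPK satisfy Assumption 2 for every $p$. These are a moving average with exponential innovations, a bilinear model and a nonlinear autoregression. $\square$

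## 3. The frequency domain bootstrap procedure

We write $\operatorname{av}_t$ for the average over all available values of $t$.

**Rescaled and studentized convolved periodograms**

1. Choose $b$. Let $\hat v_m(\chi)$ be the empirical variance, with divisor $n-m+1$, of the increments
$$S_{t,m}(\chi)=Q_{t+m}(\chi)-Q_t(\chi),\qquad t=0,\dots,n-m.$$
With $\hat\psi=\varphi-\iota\hat\theta$, put
$$\hat V(\chi)=\frac{\hat v_{2b}(\chi)-\hat v_b(\chi)}b,\qquad\hat\tau=|\hat V(\hat\psi)|^{1/2}.$$

2. Let $I_{t,b}$ be the periodogram of $X_t,\dots,X_{t+b-1}$, and let $\tilde f_b=\operatorname{av}_tI_{t,b}$. Draw $k=\lfloor n/b\rfloor$ indices $i_1^*,\dots,i_k^*$ independently and uniformly from $\{1,\dots,n-b+1\}$. Put $I^*=k^{-1}\sum_lI_{i_l^*,b}$.

3. Define $(\tilde\theta,\tilde\psi)$ and $(\theta^*,\psi^*)$ like $(\theta,\psi)$, with $\tilde f_b$ and $I^*$ respectively in place of $f$. Put $L_n^*=\sqrt{kb}\,(\theta^*-\tilde\theta)$ and
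$$W_{t,b}(\chi)=\sqrt b\,M(\chi,I_{t,b}-\tilde f_b),\qquad\tilde\sigma^2=\operatorname{av}_tW_{t,b}(\tilde\psi)^2,\qquad\sigma^{*2}=\frac bk\sum_{l=1}^kM(\psi^*,I_{i_l^*,b}-I^*)^2.$$

4. Estimate the law of $L_n$ by the conditional law of $\hat L_n^*=(\hat\tau/\tilde\sigma)L_n^*$.

5. Estimate the law of $T_n=L_nM(1,I_n)^\iota/\hat\tau$ by the conditional law of
$$T_n^*=\frac{L_n^*M(1,I^*)^\iota}{\sigma^*}+\hat\mu,\qquad\hat\mu=-\frac1{\hat\tau\sqrt n}\sum_{|h|\le b}|h|\,a_h(\varphi)\hat\gamma(h),$$
where $\hat\gamma(h)=n^{-1}\sum_{t=1}^{n-|h|}X_tX_{t+|h|}$. $\square$

**Remark 3.1.** (i) The quantity $L_n^*$ is the convolved bootstrap of MPK with $\tilde f_b$ as spectral density estimator, a choice allowed in their Remark 3.1(iv). See also Tewes, Politis and Nordman (2019).

(ii) We use exact integrals where MPK use sums over the nonzero Fourier frequencies. This matters at second order. For i.i.d. data and $\varphi=1$, omitting frequency zero centers each block at its own mean. That changes the third cumulant of the block's sum of squares by $-6b(EX_0^3)^2+O(1)$.

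(iii) Combining two block lengths is the flat-top device of Politis and Romano (1995). Shao (2009) used sequential spectral means for self-normalization. Using different studentizers for the original and the bootstrap statistic follows Götze and Künsch (1996). $\square$

The calibration uses an explicit formula for third cumulants. Let $S_J=\sum_{t\in J}(Q_t-Q_{t-1})$. The product theorem for cumulants (Brillinger 1981, Theorem 2.3.2) gives
$$\operatorname{cum}(S_{J_1},S_{J_2},S_{J_3})=\sum_\pi\sum_{t_1,\dots,t_6}a_{t_1-t_2}a_{t_3-t_4}a_{t_5-t_6}\prod_{A\in\pi}\operatorname{cum}(X_{t_i}:i\in A).\tag{3.1}$$
The inner sum is over $t_i\ge1$ with $t_{2l-1}\vee t_{2l}\in J_l$ for $l=1,2,3$. The outer sum is over the indecomposable partitions without singletons of the table with rows $\{1,2\},\{3,4\},\{5,6\}$.

**A calibrated version**

1. Estimate $\operatorname{cum}(S_{t,m}(\psi),S_{t,m}(\psi),Q_n(\psi))$ by (3.1), with $\hat\psi$ in place of $\psi$. Replace each joint cumulant whose time indices have range at most $b$ by the same polynomial in the lagged sample moments, and replace the others by zero. Call the result $\hat C(t,m)$.

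2. With $\xi_t=W_{t,b}(\tilde\psi)/\tilde\sigma$, put
$$\hat\kappa=\frac{\hat C(0,n)}{n^{3/2}\hat\tau^3},\qquad\hat c=\frac{\operatorname{av}_t\hat C(t,2b)-\operatorname{av}_t\hat C(t,b)}{b\,\hat\tau^3\sqrt n}-\frac{2\iota\hat V(\hat\psi,1)}{\hat\gamma(0)\hat\tau\sqrt n},$$
$$\kappa^*=\frac{\operatorname{av}_t\xi_t^3}{\sqrt k},\qquad c^*=\kappa^*-\frac{2\iota\operatorname{av}_t\xi_tW_{t,b}(1)}{M(1,\tilde f_b)\sqrt{kb}}.$$

3. Estimate the law of $T_n$ by the conditional law of
$$T_n^\circ=T_n^*+\tfrac16(\hat\kappa-\kappa^*)(T_n^{*2}-1)-\tfrac12(\hat c-c^*)T_n^{*2}.\qquad\square$$

**Remark 3.2.** This is a Cornish–Fisher correction (see Hall 1992). Its gain over $T_n^*$ is analytic and does not come from the resampling. $\square$

## 4. Bootstrap Validity

We write $x\lesssim y$ for $x\le Cy$, and $\bar F=F-EF$. Under Assumption 1, constants depend only on $\alpha$, $K$, and bounds for the supremum and variation of the weight functions. Let
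$$d_K(F^*,F)=\sup_x|P^*(F^*\le x)-P(F\le x)|,$$
where $P^*$ is conditional probability given the data. We begin with two lemmas on cumulants.

**Lemma 4.1.** *Let Assumption 1 hold.*

*(i) $EQ_m(\chi)=mM(\chi,f)+O(1)$ and $\operatorname{Var}Q_m(\chi)=mV(\chi)+O(\log\langle m\rangle)$.*

*(ii) Let $\log^2n\le b\le n/4$, and let $Z(\chi)$ be the centered version of $b^{-1}(\operatorname{av}_t\bar S_{t,2b}^2-\operatorname{av}_t\bar S_{t,b}^2)$. Then, for $q=2$,*
$$\|Z(\chi)\|_q\lesssim\sqrt{b/n},\qquad\|\hat V(\chi)-V(\chi)-Z(\chi)\|_q\lesssim b^{-\alpha}+b/n .$$
*The same holds for $q>2$ if $\sum_h\langle h\rangle\delta_{4q}(h)<\infty$, with constants depending also on $q$ and this sum.*

**Lemma 4.2.** *Let Assumption 2(i) hold, and let $\chi$ differ from $\varphi$ by a constant. There is a number $\kappa(\chi)$ such that, uniformly over finite intervals of positive integers with $J_1\subset J_2\cap J_3$ and $|J_1|=m$,*
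$$\operatorname{cum}\big(S_{J_1}(\chi),S_{J_2}(\chi),S_{J_3}(\chi)\big)=m\kappa(\chi)+O(\log^2\langle m\rangle+m\eta_m).$$

The next two propositions supply the distributional approximations.

**Proposition 4.3.** *Let Assumption 1 hold and let $V(\chi)\ge1/(2K)$. Then*
$$\sup_x\Big|P\Big(\frac{\bar Q_n(\chi)}{\sqrt{\operatorname{Var}Q_n(\chi)}}\le x\Big)-\Phi(x)\Big|\lesssim\frac{\log n}{\sqrt n}.$$

For a finite set $S$ write $\Delta_S=\prod_{j\in S}\Delta_j$ and $\Delta_{ij}=\Delta_{\{i,j\}}$. Put
$$[F]_r=\max_j\sum_{S\ni j,\ |S|\le r}\|\Delta_SF\|_q,\qquad\Psi(x;\mu,\kappa,c)=\Phi(x)-\Phi'(x)\Big\{\mu+\frac\kappa6(x^2-1)-\frac c2x^2\Big\}.$$

**Proposition 4.4.** *For each $\varepsilon\in(0,1/4)$ there are $q$ and $C$, depending only on $\varepsilon$, with the following property. Let $\nu\in\mathbb N$, $1\le B\le\sqrt\nu$, $H=\nu^{1-\varepsilon}/B$ and $\Lambda=\nu^{1/q}$. Let $(W,U)$ be a centered function of at most $3\nu$ independent variables $\zeta_j$, with $EW^2=1$. Assume:*

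*(E1) $[W]_3\le\Lambda/\sqrt\nu$ and $\|\Delta_jU\|_q\le\Lambda\sqrt B/\nu$, and for $i\ne j$,*
$$\|\Delta_{ij}W\|_q\le\frac\Lambda{\sqrt\nu\,|i-j|},\qquad\|\Delta_{ij}U\|_q\le\frac{\Lambda B}{\nu\,|i-j|}.$$

*(E2) $1-E\cos(t\Delta_jW)\ge\Lambda^{-1}\min(1,t^2/\nu)$ for $|t|\le H$ and $\nu/4\le j\le3\nu/4$.*

*(E3) $\Delta_SW=\Delta_S(WU)=0$ whenever $S$ consists of seven indices at mutual distance at least $\Lambda$.*

*Then*
$$\sup_x\big|P\big(W(1-U/2)\le x\big)-\Psi(x;0,EW^3,EUW)\big|\le C/H .$$

The first main result concerns the roots studied by MPK.

**Theorem 4.5.** *(i) For $\iota\in\{0,1\}$ and $\log^2n\le b\le n/4$,*
$$\sup_{\mathcal P(\alpha,K)}E\,d_K(\hat L_n^*,L_n)\lesssim b^{-\alpha}+\sqrt{b/n}.$$
*For $b\asymp n^{1/(2\alpha+1)}$ this is $O(n^{-\alpha/(2\alpha+1)})$.*

*(ii) Let $\iota=0$, let $\varphi$ be nonzero on a set of positive measure, and let $K$ be large enough. There is $c>0$ such that, for all large $n$, every estimator $\hat F_n$ based on $X_1,\dots,X_n$ satisfies*
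$$\sup_{\mathcal P(\alpha,K)}E\sup_x|\hat F_n(x)-P(L_n\le x)|\ge c\,n^{-\alpha/(2\alpha+1)}.$$

So the law of an unstudentized spectral mean cannot be estimated uniformly even at the rate $n^{-1/2}$. The second main result shows what studentization achieves. Put
$$\mu_0=-\frac1\tau\sum_h|h|\,a_h(\varphi)\gamma(h),\qquad\kappa_0=\frac{\kappa(\psi)}{\tau^3},\qquad c_0=\kappa_0-\frac{2\iota V(\psi,1)}{\gamma(0)\tau}.$$

**Theorem 4.6.** *For each $\varepsilon\in(0,1/4)$ there is a finite $p=p(\varepsilon)$ such that the following holds under Assumption 2, for $\iota\in\{0,1\}$. Let $n^\varepsilon\le b\le\sqrt n$ and*
$$r_n=n^\varepsilon\Big(\frac bn+\frac1{b\sqrt n}\Big)+\frac{\eta_b}{\sqrt n}.$$

*(i) $\sup_x\big|P(T_n\le x)-\Psi(x;\mu_0/\sqrt n,\kappa_0/\sqrt n,c_0/\sqrt n)\big|\lesssim r_n$.*

*(ii) With probability $1-O(n^{-1})$, $\;d_K(T_n^*,T_n)\lesssim r_n$.*

*(iii) If instead $b=\lceil n^{\varepsilon/6}\rceil$, then with probability $1-O(n^{-1})$, $\;d_K(T_n^\circ,T_n)\lesssim n^{-1+\varepsilon}$.*

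For $b\asymp n^\beta$ with $\varepsilon<\beta<1/2-\varepsilon$, we have $r_n=o(n^{-1/2})$ for every $\varphi$ of bounded variation. By (i), the normal approximation then has error of exact order $n^{-1/2}$, unless the polynomial in $\Psi$ vanishes identically. In the situation of Example 2.1, the choice $b\asymp n^{1/4}$ gives $r_n=O(n^{-3/4+\varepsilon})$.

Let $t_a^*$ be the $a$-quantile of $T_n^*$. By (i), the distribution function of $T_n$ has jumps of size $O(r_n)$, so (ii) gives $P(T_n\le t_a^*)=a+O(r_n)$. The lower confidence bound
$$\hat\theta-\frac{t_a^*\,\hat\tau}{\sqrt n\,M(1,I_n)^\iota}$$
therefore has coverage error $O(r_n)$. With the quantiles of $T_n^\circ$ the coverage error is $O(n^{-1+\varepsilon})$.

## 5. Practical Issues

The only tuning parameter is $b$. The increments
$$Y_t=Q_t-Q_{t-1}=X_t\Big(a_0X_t+2\sum_{h=1}^{t-1}a_hX_{t-h}\Big)$$
come from one convolution, so $\hat\tau$ costs $O(n\log n)$ operations. Once the numbers $M(\varphi,I_{t,b})$ and $M(1,I_{t,b})$ are stored, each bootstrap replication costs $O(k)$.

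The theorems give the order of $b$ but no data-driven choice. As in MPK, the mean is taken to be known. The exponent $p(\varepsilon)$ produced by the proof is large, and we have not optimized it.

## Appendix

**Difference operators.** Let $E_A$ denote integration over $(\zeta_j)_{j\in A}$, and let $E'$ denote integration over the copies $\zeta'_j$. Put $d_jF=E(F\mid\zeta_i,i\le j)-E(F\mid\zeta_i,i<j)$. For $q\ge2$,
$$\|F-E_AF\|_q^2\lesssim\sum_{j\in A}\|\Delta_jF\|_q^2,\tag{A.1}$$
$$\|\Delta_S(F_1F_2)\|_q\le\sum_{S'\subset S}\|\Delta_{S'}F_1\|_{2q}\|\Delta_{S\setminus S'}F_2\|_{2q},\tag{A.2}$$
$$\operatorname{Cov}(F_1,F_2)=\sum_jE(d_jF_1\,\Delta_jF_2),\qquad\|\Delta_Sd_jF\|_q\le\|\Delta_{S\cup\{j\}}F\|_q.\tag{A.3}$$
Here (A.1) follows from the inequalities of Burkholder and Minkowski, and (A.2) is the product rule. For (A.3) use $\bar F_1=\sum_jd_jF_1$, the identity $E(d_jF_1\,F_2^{(j)})=0$, and Jensen's inequality.

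Let $\delta=\delta_{2q}$ and assume $\sum_h\langle h\rangle\delta(h)<\infty$. Consider $Q=\sum A_{ss'}X_sX_{s'}$, where the matrix $A$ is symmetric with Euclidean row norms $\rho_s$. By (A.1) and Young's inequality, $\|\sum_{s'}A_{ss'}X_{s'}\|_{2q}\lesssim\rho_s$. The product rule then gives
$$\begin{aligned}\|\Delta_jQ\|_q&\lesssim\sum_s\rho_s\delta(s-j),\\ \|\Delta_{ij}Q\|_q&\lesssim\sum_s\rho_s\min\{\delta(s-i),\delta(s-j)\}+\sum_{s,s'}|A_{ss'}|\,\delta(s-i)\delta(s'-j).\end{aligned}\tag{A.4}$$
The function $w(h)=\sum_v\min\{\delta(h),\delta(v)\}$ dominates $\delta$, and $\sum_hw(h)\lesssim\sum_h\langle h\rangle\delta(h)$. Hence $\omega_j=\sum_{s=1}^nw(s-j)$ satisfies $\omega_j\lesssim1$ and $\sum_j\omega_j\lesssim n$.

The matrix of $S_{t,m}$ is $A^t_{ss'}=a_{s-s'}\mathbf 1\{s,s'\ge1,\ t<s\vee s'\le t+m\}$. Its row norms satisfy $\rho_s^t\lesssim1$ for $t<s\le t+m$ and $\rho_s^t\lesssim\min(1,\sqrt m/\langle t-s\rangle)$ for $1\le s\le t$. They vanish otherwise. Thus
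$$\sum_s(\rho_s^t)^2\lesssim m,\qquad\sum_t\rho_s^t\lesssim m+\sqrt m\log n,\qquad\sum_t|A^t_{ss'}|\le m|a_{s-s'}|.\tag{A.5}$$
By (A.1) and (A.4),
$$\|\bar S_{t,m}\|_q\lesssim\sqrt m,\qquad\text{and}\qquad\sum_t\|\Delta_jS_{t,m}\|_q\lesssim m\omega_j\quad\text{if }m\ge\log^2n.\tag{A.6}$$

Let $F_t$ be a product of $r\le q/2$ factors $\bar S_{t,m}(\chi_l)/\sqrt m$, with $\log^2n\le m\le n/2$. By (A.6) and Hölder's inequality, $\|\Delta_j\operatorname{av}_tF_t\|_{q/r}\lesssim\omega_j\sqrt m/n$. So (A.1) yields
$$\|\operatorname{av}_t\bar F_t\|_{q/r}\lesssim\sqrt{m/n}.\tag{A.7}$$
The bounds (A.5)–(A.7), with $m=b$, also hold for the forms $bM(\chi,I_{t+1,b})$, whose matrices are restrictions of $A^t$.

Finally, let $X_t^{[\ell]}=E(X_t\mid\zeta_j,|j-t|\le\ell)$. Its dependence coefficients are at most $\delta_p(h)\mathbf 1\{|h|\le\ell\}$. Under Assumption 2(i), (A.1) gives $\|X_t-X_t^{[\ell]}\|_p\lesssim\langle\ell\rangle^{-p}$. A joint cumulant of the $X^{[\ell]}_t$ vanishes if the ordered time indices have a gap larger than $2\ell$. Choosing $\ell$ just below half the largest gap gives
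$$|\operatorname{cum}(X_{t_1},\dots,X_{t_r})|\lesssim\langle\max_it_i-\min_it_i\rangle^{-p},\qquad r\le6.\tag{A.8}$$
In particular, Assumption 2(i) implies Assumption 1 with $\alpha=p-4$.

**Proof of Lemma 2.2.** Regard all variables as functions of $\zeta_0=z$, and fix a nondegenerate compact interval $O'\subset O$. For finite $A$,
$$\Big\|\sup_{z\in O'}\Big|\sum_{t\in A}a_{s-t}X_t(z)\Big|\Big\|_2\lesssim\Big(\sum_{t\in A}a_{s-t}^2\Big)^{1/2}.$$
Indeed, the supremum is independent of $\zeta_0$. On the event $\zeta_0\in O'$ it is at most $|\sum_{t\in A}a_{s-t}X_t|+|O'|\sum_{t\in A}|a_{s-t}|\sup_{O'}|X_t'|$.

By dominated convergence in $s$, the derivative
$$\partial_zQ_J(\psi+c)=2\sum_{s\in J}X_s'(z)\sum_{t\in J}a_{s-t}(\psi+c)X_t(z)$$
therefore converges as $J\uparrow\mathbb Z$ and $c\to0$. The convergence is in $L^1$ for the supremum norm on $O'$, and the limit $g(z)$ is continuous.

Suppose that $g=0$ almost surely on every $O'$. Then $\Delta_0Q_J(\psi)\to0$ in probability, and also in $L^2$ because (A.4) bounds it in $L^4$. By (A.1) and (A.4), $\operatorname{Var}Q_n(\psi)=o(n)$, which contradicts $\tau>0$. So for some $O'$ there is an event $\Omega_0$ of positive probability, determined by $(\zeta_j)_{j\ne0}$, on which $g$ is not identically zero.

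If Assumption 2(ii) fails, there are $J_r\supset[-r,r]$, $c_r\to0$ and $|u_r|\ge1$ such that $F_r=Q_{J_r}(\psi+\iota c_r)$ satisfies
$$E\big|E_{\{0\}}e^{iu_rF_r}\big|^2=E\cos(u_r\Delta_0F_r)\to1.$$
Pass to a subsequence along which the derivatives converge almost surely. On $\Omega_0$, choose a nondegenerate compact subinterval on which $g\neq0$. There the maps $F_r$, up to additive constants, converge in $C^1$ to a diffeomorphism. The images of the restricted law of $\zeta_0$ therefore converge in total variation to an absolutely continuous measure. On $|u|\ge1$, the modulus of its Fourier transform is bounded away from its mass. Hence $\limsup_r|E_{\{0\}}e^{iu_rF_r}|<1$ on $\Omega_0$, and Fatou's lemma gives a contradiction. $\square$

**Proof of Lemma 4.1.** Write $Y_s=\sum_{0\le h<s}\tilde a_hX_sX_{s-h}$, where $\tilde a_0=a_0$ and $\tilde a_h=2a_h$ for $h\ge1$. Since $EY_s=\sum_{|h|<s}a_h\gamma(h)$,
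$$\sum_{s\ge1}|EY_s-M(\chi,f)|\le\sum_h|h\,a_h\gamma(h)|\lesssim1.\tag{A.9}$$

For $u,h,h'\ge0$, the covariance of $X_0X_{-h}$ and $X_uX_{u-h'}$ is
$$C(u,h,h')=\gamma(u)\gamma(u+h-h')+\gamma(u-h')\gamma(u+h)+\operatorname{cum}(X_0,X_{-h},X_u,X_{u-h'}).$$
We claim that
$$\sum_{u,h,h'\ge0}\frac{\langle u\rangle^\alpha|C(u,h,h')|}{\langle h\rangle\langle h'\rangle}\lesssim1,\qquad\sum_{\substack{u,h,h'\ge0\\h\vee h'\ge s}}\frac{|C(u,h,h')|}{\langle h\rangle\langle h'\rangle}\lesssim\frac1s.\tag{A.10}$$
For the cumulant term both bounds follow directly from Assumption 1.

For the first product, fix $u$ and $h-h'$ and sum over $h$. The first bound then follows from the Cauchy–Schwarz inequality. The second follows from
$$\frac1{\langle h\rangle\langle h'\rangle}\le\frac{\langle h-h'\rangle}{\langle h\vee h'\rangle^2}\le\frac{\langle u\rangle\langle u+h-h'\rangle}{\langle h\vee h'\rangle^2}.$$

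For the second product, use $\langle u\rangle\le\langle h'\rangle\langle u-h'\rangle$ and sum over $h'$. This bounds the first sum in (A.10) by a multiple of
$$\sum_{u,h\ge0}\langle u\rangle^{\alpha-1}|\gamma(u+h)|\le\sum_v\langle v\rangle^\alpha|\gamma(v)|.$$
The second bound holds because $\sum_{u,h,h'\ge0}|\gamma(u-h')\gamma(u+h)|\lesssim1$. This proves (A.10).

Put $r(u)=\sum_{h,h'\ge0}\tilde a_h\tilde a_{h'}C(|u|,h,h')$. By (A.10),
$$\sum_u\langle u\rangle^\alpha|r(u)|\lesssim1,\qquad\sum_{u\ge0}|\operatorname{Cov}(Y_s,Y_{s+u})-r(u)|\lesssim\frac1s.$$
Therefore
$$\operatorname{Var}S_{t,m}=\sum_u(m-|u|)_+\,r(u)+O\Big(\sum_{s=t+1}^{t+m}\frac1s\Big).$$
The case $t=0$ shows that $V(\chi)=\sum_ur(u)$ and, together with (A.9), proves (i).

The weight $\{(2b-|u|)_+-(b-|u|)_+\}/b$ lies in $[0,1]$ and equals one for $|u|\le b$. Averaging over $t$ thus gives
$$b^{-1}E\big(\operatorname{av}_t\bar S_{t,2b}^2-\operatorname{av}_t\bar S_{t,b}^2\big)=V(\chi)+O(b^{-\alpha}+n^{-1}\log n).$$
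By (A.9), the numbers $e_t=ES_{t,m}-mM(\chi,f)$ satisfy $|e_t|\lesssim1$ and $\sum_t|e_t|\lesssim m$. Moreover,
$$\hat v_m=\operatorname{av}_t(\bar S_{t,m}+e_t)^2-\{\operatorname{av}_t(\bar S_{t,m}+e_t)\}^2.$$
So (A.6) and (A.7) with $r=1$ give $\|\hat v_m-\operatorname{av}_t\bar S_{t,m}^2\|_q\lesssim m^2/n$. The bound on $Z$ is (A.7) with $r=2$. $\square$

**Proof of Lemma 4.2.** Fix $t\in J_1$, and let $d\ge1$ be its distance from the complement of $J_1$. It suffices to prove
$$\operatorname{cum}(Y_t,S_{J_2},S_{J_3})=\kappa(\chi)+O\Big(\frac{\log\langle d\rangle}d+\bar a(\lfloor d/2\rfloor)\Big)$$
and to sum over $t$. We use (3.1). The tuples with $t_1\vee t_2=t$ represent each translation class in $\mathbb Z^6$ exactly once. Those of range less than $d$ automatically satisfy the other constraints in (3.1).

Fix a partition $\pi$. Describe a tuple by one anchor index in each block of $\pi$ and by the offsets of the other indices from their anchors. Let $D$ be the sum of the ranges of the blocks. The product of cumulants depends only on the offsets. By (A.8) and $p\ge10$, it is absolutely summable against $\langle D\rangle^4$. Call a row a link if it meets two blocks. There are four cases:

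(a) one block;

(b) two blocks with at least two links;

(c) three blocks whose links form a triangle;

(d) two blocks of size three with a single link.

In cases (a), (b) and (c), let $y,z$ denote differences of anchors. The product of the three coefficients is at most $C\langle D\rangle^3$ times
$$1,\qquad\langle y\rangle^{-2},\qquad(\langle y\rangle\langle z\rangle\langle y-z\rangle)^{-1},$$
respectively. These kernels are summable, and their sum over anchors of range at least $d/2$ is $O(d^{-1}\log\langle d\rangle)$. A tuple of range at least $d$ has $D\ge d/2$ or anchors of range at least $d/2$. So the contribution of $\pi$ differs from the unrestricted, absolutely convergent sum by $O(d^{-1}\log\langle d\rangle)$.

In case (d), fix the offsets and let $y$ be the lag on the link. The other two coefficients do not depend on $y$. Given $t_1\vee t_2=t$, each of $t_1,\dots,t_6$, $t_3\vee t_4$ and $t_5\vee t_6$ is a monotone function of $y$. Hence the admissible values of $y$ form an interval.

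If $D<d/2$, this interval contains all $|y|\le d/2$. The sum of $a_y$ over it is then $\sum_{y\in\mathbb Z}a_y+O(\bar a(\lfloor d/2\rfloor))$. The offsets with $D\ge d/2$ contribute $O(1/d)$, because sums of $a_y$ over intervals are bounded.

Define $\kappa(\chi)$ as the sum of the main terms over all $\pi$. $\square$

**Proof of Proposition 4.3.** The Stein argument is a martingale version of Chatterjee (2008), combined with the monotonicity argument of Shao and Zhang (2019); see also Döbler (2024).

We may assume that $n$ is large. Let $W$ be the standardized form. By Lemma 4.1(i) and (A.4),
$$\|\Delta_jW\|_4\lesssim\frac{\omega_j}{\sqrt n},\qquad\sum_j\|\Delta_{ij}W\|_4\lesssim\frac{\omega_i\log n}{\sqrt n}.\tag{A.11}$$
Put $A_j=\Delta_jd_jW$ and $D_j=\Delta_jW$. Exchanging $\zeta_j$ and $\zeta'_j$ changes the signs of $A_j$ and $D_j$ and turns $W$ into $W-D_j$. So (A.3) gives, for Lipschitz $g$,
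$$EWg(W)=\frac12\sum_jE\Big[A_j\int_{-D_j}^0g'(W+u)\,du\Big].$$

Let $g$ be the bounded solution of $g'(w)=wg(w)+\mathbf 1\{w\le x\}-\Phi(x)$. Then $|g'|\le1$, and $wg(w)$ is increasing and bounded by one in modulus (Chen, Goldstein and Shao 2011, Lemma 2.3). For bounded increasing $h$,
$$\Big|A_j\int_{-D_j}^0\{h(W+u)-h(W)\}\,du\Big|\le|A_j|D_j\{h(W)-h(W-D_j)\}.$$
By the same exchange, the right side has expectation $2E[|A_j|D_jh(W)]$. Apply this to $h(w)=wg(w)$ and to $h(w)=-\mathbf 1\{w\le x\}$. We obtain
$$|P(W\le x)-\Phi(x)|\le E\Big|1-\frac12\sum_jA_jD_j\Big|+2E\Big|\sum_j|A_j|D_j\Big|.$$

Both variables inside the absolute values are centered functions of the independent pairs $(\zeta_i,\zeta_i')$. By (A.3) and (A.11), resampling the $i$th pair changes either of them by $O(\omega_in^{-1}\log n)$ in $L^2$. Now (A.1) and $\sum_i\omega_i^2\lesssim n$ complete the proof. $\square$

**Proof of Proposition 4.4.** Put $\Pi=W(1-U/2)$, $\kappa=EW^3$, $c=EUW$ and $\varepsilon_1=\varepsilon/10$. We may assume that $\nu$ is large.

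Write $x\preceq y$, or $x=\tilde O(y)$, if $|x|\le C(\Lambda\log\nu)^Cy$ with $C$ depending only on $\varepsilon$. All norms below, including those in $[\,\cdot\,]_r$, have orders bounded in terms of $\varepsilon$. We choose $q$ last, so that it exceeds these orders and the factors $\Lambda^C$ are sufficiently small powers of $\nu$.

By (A.1), $\|\bar F\|\lesssim\sqrt\nu\,[F]_1$ for any function $F$ of the given variables. So (E1) gives $\|W\|\preceq1$, $\|U\|\preceq\sqrt{B/\nu}$ and $[U]_2\preceq B/\nu$.

*Step 1: $|t|\le\nu^{\varepsilon_1}$.* Define $\Gamma_r(F)=\sum_jd_jF\cdot E'(\Delta_jW)^r$. Then $E\Gamma_1(F)=\operatorname{Cov}(F,W)$, and
$$[\Gamma_1(F)]_1\preceq\nu^{-1/2}[F]_2,\qquad[\Gamma_1(W)]_2\preceq\nu^{-1},\qquad[\Gamma_2(W)]_1\preceq\nu^{-3/2}.\tag{A.12}$$
To see this, apply $\Delta_S$, with $S\ni i$, to the $j$th summand. By (A.2) and (A.3), the result is bounded by products of norms of differences. Their index sets all contain $j$, and one of them contains $i$. Sum first over the other sets, and then over the set containing $i$ and over its at most three elements $j$.

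Let $g(w)$ be $e^{itw}$ or $we^{itw}$. Insert $\Delta_jg(W)=g(W)-g(W-\Delta_jW)$ in (A.3) and expand to first order. The Taylor remainder is $\tilde O(\langle t\rangle^2[F]_1)$. By (A.12), $\|\Gamma_1(F)-E\Gamma_1(F)\|\preceq[F]_2$. Hence
$$\operatorname{Cov}(F,g(W))=\operatorname{Cov}(F,W)\,Eg'(W)+\tilde O(\langle t\rangle^2[F]_2).\tag{A.13}$$

For $F=W$ and $g(w)=e^{itw}$, expansion to second order gives
$$EWg(W)=E[\Gamma_1(W)g'(W)]-\tfrac12E[\Gamma_2(W)g''(W)]+\tilde O(\langle t\rangle^3/\nu).$$
For $g(w)=w^2$ the same identity holds without remainder. It shows that
$$\kappa=2\operatorname{Cov}(\Gamma_1(W),W)-E\Gamma_2(W)\preceq\nu^{-1/2}.$$
Apply (A.13) with $F=\Gamma_1(W)$, and replace $\Gamma_2(W)$ by its mean using (A.12). With $\phi(t)=Ee^{itW}$, this yields
$$-i\phi'(t)=EWe^{itW}=\{it+\tfrac12\kappa(it)^2\}\phi(t)+\tilde O(\langle t\rangle^3/\nu).$$
Solving this differential equation gives
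$$\phi(t)=e^{-t^2/2}\{1+\tfrac16\kappa(it)^3\}+\tilde O(|t|\langle t\rangle^3/\nu).$$

Next apply (A.13) with $F=U$ and $g(w)=we^{itw}$. Since $c\preceq\sqrt{B/\nu}$, the last two displays give
$$EUWe^{itW}=c\{1+(it)^2\}e^{-t^2/2}+\tilde O(\langle t\rangle^6B/\nu).$$
As $e^{it\Pi}=e^{itW}(1-itWU/2)+O(t^2W^2U^2)$, we conclude that
$$Ee^{it\Pi}=e^{-t^2/2}\Big\{1+\frac\kappa6(it)^3-\frac c2\big(it+(it)^3\big)\Big\}+\tilde O(|t|\langle t\rangle^6B/\nu).\tag{A.14}$$
The main term is the Fourier–Stieltjes transform of $\Psi(\cdot\,;0,\kappa,c)$.

*Step 2: $\nu^{\varepsilon_1}\le|t|\le H$.* We show that $|Ee^{it\Pi}|\lesssim\nu^{-3}$. We condition on all but a sparse set of variables, in the spirit of Götze and Hipp (1983). We then expand in the non-additive part, as Bickel, Götze and van Zwet (1986) do for $U$-statistics.

Put $\lambda=\min(1,t^2/\nu)$ and $m=\lceil\nu^{\varepsilon_1}/\lambda\rceil$. Choose a set $A\subset[\nu/4,3\nu/4]$ of $m$ equally spaced integers, with spacing $d\asymp\nu/m\gtrsim\nu^{\varepsilon_1}$. Decompose
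$$\Pi=E_A\Pi+\sum_{j\in A}\Pi_j+\mathcal R,\qquad\Pi_j=E_{A\setminus\{j\}}\Pi-E_A\Pi.$$
Then $E_A\mathcal R=0$ and $\Delta_j\mathcal R=\Delta_j\Pi-E_{A\setminus\{j\}}\Delta_j\Pi$ for $j\in A$. By (E1), (A.2) and $B\le\sqrt\nu$,
$$\|\Delta_{ij}\Pi\|\preceq\nu^{-1/2}|i-j|^{-1}+\sqrt B\,\nu^{-3/2},\qquad i\ne j.$$
Two applications of (A.1) now give
$$|t|\,\|\mathcal R\|\preceq|t|\big\{(m/\nu)^{3/2}+(m/\nu)\sqrt{B/\nu}\big\}\lesssim\nu^{-\varepsilon_1/2}.$$
For the last step, use $m/\nu\lesssim\nu^{\varepsilon_1}/t^2$ if $|t|\le\sqrt\nu$. Otherwise use $m\lesssim\nu^{\varepsilon_1}$ and $|t|\le\nu/B$.

Expand $e^{it\mathcal R}$ in powers less than $r_0=\lceil8/\varepsilon_1\rceil$. The remainder has expectation $\tilde O(\nu^{-4})$. By (E3), the Hoeffding decomposition of $\mathcal R$ with respect to $(\zeta_j)_{j\in A}$ has no terms of order above six. So $\mathcal R^r$ is a sum of at most $\nu^{6r}$ terms. Each has $L^2$ norm $\tilde O(1)$ and involves at most $6r$ of these variables. Integration over the remaining variables in $A$ factorizes, and therefore
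$$|Ee^{it\Pi}|\preceq\nu^{-4}+\nu^{7r_0}\|e^{-\Sigma/2}\|_2,\qquad\Sigma=\sum_{j\in A}\big(1-|E_Ae^{it\Pi_j}|^2\big).\tag{A.15}$$

To bound $\Sigma$ from below, let $D_j=\Delta_jE(W\mid\zeta_i,|i-j|<d/2)$. By (A.1) and (E1), $\|\Delta_jW-D_j\|\preceq(\nu d)^{-1/2}$. Also $\|\Delta_j\Pi-\Delta_jW\|\preceq\sqrt B/\nu$, and $\Delta_j\Pi_j-D_j=E_{A\setminus\{j\}}(\Delta_j\Pi-D_j)$. Hence
$$t^2\|\Delta_jW-D_j\|^2+t^2\|\Delta_j\Pi_j-D_j\|^2\preceq\frac{t^2}\nu\Big(\frac1d+\frac B\nu\Big)\lesssim\lambda\nu^{-\varepsilon_1}.\tag{A.16}$$
For $|t|>\sqrt\nu$, the last step uses $d\asymp\nu^{1-\varepsilon_1}$ and $|t|\le H$.

The variables $G_j=E_AE'\sin^2(tD_j/2)$, $j\in A$, are independent and lie in $[0,1]$. We use the inequality $\sin^2x\ge\frac12\sin^2y-(x-y)^2$ twice. First, with (E2) and (A.16), it gives $EG_j\ge\lambda/(8\Lambda)$. By Chernoff's inequality, $\sum_jG_j\ge\nu^{\varepsilon_1}/(16\Lambda)$ outside an event of probability at most $\exp\{-\nu^{\varepsilon_1}/(64\Lambda)\}$. Second, it gives
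$$\Sigma=2\sum_{j\in A}E_AE'\sin^2(t\Delta_j\Pi_j/2)\ge\sum_{j\in A}G_j-\frac{t^2}2\sum_{j\in A}E_AE'(\Delta_j\Pi_j-D_j)^2.$$
By (A.16), the subtracted term has norm $\preceq m\lambda\nu^{-\varepsilon_1}\lesssim1$. Markov's inequality with a sufficiently high moment gives $P(\Sigma<\nu^{\varepsilon_1/2})\lesssim\nu^{-14r_0-8}$. Inserting this in (A.15) completes Step 2.

Finally, apply Esseen's smoothing inequality with cutoff $H$. By (A.14) and Step 2, the Kolmogorov distance is at most $\tilde O(\nu^{7\varepsilon_1}B/\nu)+O(1/H)=O(1/H)$. $\square$

**Proof of Theorem 4.5(i).** We may assume that $n$ is large. We first show that
$$\sup_x|P(L_n\le x)-\Phi(x\gamma(0)^\iota/\tau)|\lesssim n^{-1/2}\log n.\tag{A.17}$$
For $\iota=0$ this follows from Proposition 4.3 and Lemma 4.1(i).

Let $\iota=1$ and $|x|\le\log n$. The events $\{L_n\le x\}$ and $\{Q_n(\psi-x/\sqrt n)\le0\}$ agree unless $M(1,I_n)=0$, which has probability $O(1/n)$. By Lemma 4.1(i), this quadratic form has mean $-\sqrt n\,x\gamma(0)+O(1)$ and variance $n\{\tau^2+O(\langle x\rangle/\sqrt n)\}$. Proposition 4.3 gives (A.17) for these $x$, and monotonicity extends it to all $x$.

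Put $s_n=b^{-\alpha}+\sqrt{b/n}$ and $\tilde g=M(1,\tilde f_b)$. For $\iota=1$, the estimators $\hat\theta$ and $\tilde\theta$ are bounded by $\sup|\varphi|$, and $E|\hat\theta-\theta|\lesssim n^{-1/2}$ by (2.1). Lemma 4.1, polarization and (A.7) therefore give
$$E|\hat\tau^2-\tau^2|+E|\tilde g-\gamma(0)|\lesssim s_n.\tag{A.18}$$
They also show that, outside an event of probability $O(s_n)$, the numbers $\hat\tau$, $\tilde\sigma$ and $\tilde g$ lie between positive constants and $\operatorname{av}_tW_{t,b}(1)^2\lesssim1$. We work outside this event.

Up to conditional probability $O(1/n)$, the event $\{L_n^*\le x\}$ equals
$$\Big\{k^{-1/2}\sum_{l=1}^kW_{i_l^*,b}\big(\tilde\psi-\iota x/\sqrt{kb}\big)\le x\tilde g^\iota\Big\}.$$
The summands are conditionally i.i.d. and centered, with standard deviation $\tilde\sigma+O(|x|/\sqrt n)$. Apply the classical Berry–Esseen theorem for $|x|\le\log n$, use monotonicity for the other $x$, and rescale. This gives
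$$\sup_x|P^*(\hat L_n^*\le x)-\Phi(x\tilde g^\iota/\hat\tau)|\lesssim k^{-1/2}\big(1+\operatorname{av}_t\{|W_{t,b}(\varphi)|^3+|W_{t,b}(1)|^3\}\big).$$
By (A.6), the right side has expectation $O(\sqrt{b/n})$. Combine this with (A.17), (A.18) and $b\ge\log^2n$. $\square$

**Proof of Theorem 4.5(ii).** We use Le Cam's two-point method. Choose a real polynomial $\mathsf p$ such that $\chi(\lambda)=\varphi(\lambda)|\mathsf p(e^{i\lambda})|^2$ has $a_0(\chi)\ne0$. One may take $\mathsf p=1$ if $a_0(\varphi)\neq0$, and otherwise $\mathsf p(z)=1+z^h$ for some $h\ge1$ with $a_h(\varphi)\ne0$.

Let $m=\lceil n^{1/(2\alpha+1)}\rceil$ and $0\le\vartheta\le1$. Let $g_t$ be i.i.d. standard normal, and let $Z_t$ be $g_t+\vartheta m^{-\alpha-1}\sum_{j=1}^mg_{t-j}$ scaled to variance one. Its autocorrelations satisfy $r(h)\asymp\vartheta m^{-\alpha-1}$ for $1\le|h|\le m$, and vanish for $|h|>m$. With independent symmetric random signs $e_t$, put
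$$X_t^0=e_t(2+\sin Z_t)^{1/2}.$$
Let $X$ be obtained from $X^0$ by the moving average filter $\mathsf p$.

The process $X^0$ is bounded white noise with $\operatorname{Cov}\big((X_0^0)^2,(X_h^0)^2\big)=e^{-1}\sinh r(h)$. Apart from the kurtosis term, these are its only nonzero fourth order cumulants. Its dependence coefficients are $O(m^{-\alpha-1})$ for $1\le h\le m$ and vanish outside $[0,m]$.

By (2.2), $\tau^2$ is the limiting variance for the process $X^0$ and the weight $\chi$. The products $X_s^0X_t^0$ with $s<t$ are uncorrelated with each other and with the squares. So
$$\tau_\vartheta^2=a_0(\chi)^2\sum_{h\in\mathbb Z}e^{-1}\sinh r(h)+4\sum_{h\ge1}a_h(\chi)^2\{4+e^{-1}\sinh r(h)\}.$$
It follows that $X\in\mathcal P(\alpha,K)$ for some $K$ independent of $n$ and $\vartheta$, and that $\tau_\vartheta^2-\tau_0^2\gtrsim\vartheta m^{-\alpha}$.

The data are a function of the signs and of $n+O(1)$ consecutive $Z_t$. Write the covariance matrix of these $Z_t$ as $I+\Gamma$. For small $\vartheta$, the operator norm of $\Gamma$ is at most $1/2$. The Kullback–Leibler divergence from the case $\vartheta=0$ is then
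$$\tfrac12\{\operatorname{tr}\Gamma-\log\det(I+\Gamma)\}\le\operatorname{tr}\Gamma^2\lesssim\vartheta^2nm^{-2\alpha-1}\le\vartheta^2.$$
Fix $\vartheta>0$ so small that, by Pinsker's inequality, the two laws of the data have total variation distance at most $1/2$. By (A.17), the two laws of $L_n$ have Kolmogorov distance $D\gtrsim m^{-\alpha}$ for large $n$. Under one of the two processes, any estimator has error at least $D/2$ with probability at least $1/4$. $\square$

**Proof of Theorem 4.6(i).** Write $F\prec x_n$, or $F=O_\prec(x_n)$, if for every $\varepsilon'>0$ we have $P(|F|>n^{\varepsilon'}x_n)=O(n^{-1})$ once $p$ is large enough in terms of $\varepsilon$ and $\varepsilon'$. By Markov's inequality, a bound $\|F\|_q\lesssim x_n$ with $q$ growing with $p$ implies $F\prec x_n$. This holds simultaneously for polynomially many $F$. We use finitely many such statements, so one finite $p$ suffices. We take $p$ so large that $b^{-(p-5)}\le n^{-1}$.

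*Stochastic expansion.* Let
$$W=\frac{\bar Q_n(\psi)}{\sqrt{\operatorname{Var}Q_n(\psi)}},\qquad U=\frac{Z(\psi)}{\tau^2}-\frac{2\iota V(\psi,1)}{\gamma(0)\tau\sqrt n}\,W.$$
We have $EQ_n(\psi)-nM(\psi,f)=-\sum_h\min(|h|,n)a_h(\varphi)\gamma(h)$. So (2.1) and Lemma 4.1(i) give
$$L_nM(1,I_n)^\iota/\tau=W+\mu_0/\sqrt n+O_\prec(1/n).$$
For $\iota=1$ it follows that $\hat\theta-\theta=\tau W/(\gamma(0)\sqrt n)+O_\prec(1/n)$. Furthermore,
$$\hat V(\hat\psi)=\hat V(\psi)-2\iota(\hat\theta-\theta)\hat V(\psi,1)+\iota(\hat\theta-\theta)^2\hat V(1).$$
By Lemma 4.1(ii), $\hat\tau^2/\tau^2=1+U+O_\prec(b/n)$ and $U\prec\sqrt{b/n}$. Consequently,
$$T_n=W(1-U/2)+\mu_0/\sqrt n+O_\prec(b/n).\tag{A.19}$$

*Hypotheses of Proposition 4.4.* Take $\nu=n$ and $B=b$, and let $q$ be given by that proposition. Replace $X_t$ by $X_t^{[\ell]}$ with $\ell=\lfloor n^{1/\sqrt p}\rfloor$, and recenter and restandardize. For large $p$ this changes $W$ and $U$ by $O(n^{-10})$ in $L^q$, and they now depend on at most $3n$ innovations. Each $X_t^{[\ell]}$ depends on at most one innovation from any set with spacing above $2\ell$. Since $WU$ is a polynomial of degree six in these variables, (E3) holds.

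For (E1) we ignore fixed powers of $\ell\log n$, which are $o(\Lambda)$ for large $p$. By (A.4), $\|\Delta_{ij}Q_n\|_q\lesssim1/\langle i-j\rangle$. The difference $\Delta_S(X^{[\ell]}_sX^{[\ell]}_{s'})$ vanishes unless every element of $S$ is within $\ell$ of $s$ or $s'$. Hence $[Q_n]_3\lesssim\ell^3\log n$. This gives the bounds for $W$.

For $m\in\{b,2b\}$, (A.4) and (A.5) yield
$$\sum_t\|\Delta_{ij}S_{t,m}\|_{2q}\lesssim\frac b{\langle i-j\rangle},\qquad\|\Delta_iS_{t,m}\|_{2q}\lesssim\frac b{\langle i-t\rangle}.$$
One of $|i-t|$ and $|j-t|$ is at least $|i-j|/2$. Using (A.6) for the other factor, we get
$$\sum_t\|\Delta_iS_{t,m}\|_{2q}\|\Delta_jS_{t,m}\|_{2q}\lesssim\frac{b^2}{\langle i-j\rangle}.$$
By (A.2) and (A.6), it follows that $\|\Delta_jZ\|_q\lesssim\sqrt b/n$ and $\|\Delta_{ij}Z\|_q\lesssim b/(n\langle i-j\rangle)$. So (E1) holds.

For (E2) we use
$$1-\cos(rx)\le r^2(1-\cos x),\qquad r\in\mathbb N.\tag{A.20}$$
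With $r=\lceil1/|u|\rceil$, this extends Assumption 2(ii) to
$$1-E\cos\big(u\Delta_0Q_J(\psi+\iota c)\big)\ge\tfrac14(1-\varrho)\min(1,u^2),\qquad u\in\mathbb R.\tag{A.21}$$
By stationarity this gives (E2) for the original $W$, with a constant in place of $\Lambda^{-1}$. Now $1-E\cos(t\Delta_jW)=2\|\sin(t\Delta_jW/2)\|_2^2$, and passing to $X^{[\ell]}$ changes this norm by $O(|t|n^{-10})$. So (E2) persists.

*Conclusion.* Put $\kappa_n=EW^3$ and $c_n=EUW$, for the original variables. Note that $E(\bar S_{t,m}^2\bar Q_n)=\operatorname{cum}(S_{t,m},S_{t,m},Q_n)$. Lemmas 4.1(i) and 4.2 give
$$|\sqrt n\,\kappa_n-\kappa_0|+|\sqrt n\,c_n-c_0|\lesssim b^{-1}\log^2n+\eta_b.\tag{A.22}$$
If $\mu,\kappa,c=O(n^{-1/2})$, then $\Psi(x-\mu;0,\kappa,c)=\Psi(x;\mu,\kappa,c)+O(1/n)$, and $\Psi$ is Lipschitz in $x$. Hence Proposition 4.4 and (A.19) give
$$\sup_x|P(T_n\le x)-\Psi(x;\mu_0/\sqrt n,\kappa_n,c_n)|\lesssim n^\varepsilon b/n.\tag{A.23}$$
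Together with (A.22), this proves (i). $\square$

**Proof of Theorem 4.6(ii).** *Empirical moments.* By Lemma 4.1(i), (A.7) and $b\le\sqrt n$, we have $\tilde\theta-\theta\prec1/b$ and $\tilde g-\gamma(0)\prec n^{-1/2}$, where $\tilde g=M(1,\tilde f_b)$.

By (A.7), the empirical moments of orders two and three of $(W_{t,b}(\psi),W_{t,b}(1))$ differ by $O_\prec(\sqrt{b/n})$ from the moments of $b^{-1/2}(\bar Q_b(\psi),\bar Q_b(1))$. By Lemma 4.2 and polarization, all these third moments are $O_\prec(b^{-1/2})$. Replacing $\psi$ by $\tilde\psi$ therefore changes them by $O_\prec(b^{-3/2})$. With Lemma 4.1(i) we obtain
$$|\tilde\sigma^2-\tau^2|+\big|\operatorname{av}_t\xi_tW_{t,b}(1)-V(\psi,1)/\tau\big|\prec b^{-1}+\sqrt{b/n},$$
$$\operatorname{av}_t\xi_t^3=b^{-1/2}\{\kappa_0+O(\eta_b)\}+O_\prec\big(b^{-3/2}+\sqrt{b/n}\big).$$
By (A.1) and (A.2), $\hat\gamma(h)-\gamma(h)\prec n^{-1/2}$ uniformly in $|h|\le b$. Hence $\hat\mu-\mu_0/\sqrt n\prec b/n$. Since $kb=n+O(b)$, it follows that $\hat\mu,\kappa^*,c^*\prec n^{-1/2}$ and that, with probability $1-O(n^{-1})$,
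$$|\hat\mu-\mu_0/\sqrt n|+|\kappa^*-\kappa_0/\sqrt n|+|c^*-c_0/\sqrt n|\lesssim r_n.\tag{A.24}$$

*Stochastic expansion.* Put
$$W^*=\frac1{\sqrt k}\sum_l\xi_{i_l^*},\qquad U^*=\frac1k\sum_l(\xi_{i_l^*}^2-1)-\frac{2\iota\operatorname{av}_t\xi_tW_{t,b}(1)}{\tilde g\sqrt{kb}}\,W^*.$$
These variables are conditionally centered. They satisfy $E^*W^{*2}=1$, $E^*W^{*3}=\kappa^*$ and $E^*U^*W^*=c^*$.

We have $L_n^*M(1,I^*)^\iota=\tilde\sigma W^*$. Also, $\sigma^{*2}$ is the empirical variance of the $k$ numbers
$$\tilde\sigma\xi_{i_l^*}-\iota(\theta^*-\tilde\theta)W_{i_l^*,b}(1).$$
By (A.6), $\max_t(|\xi_t|+|W_{t,b}(1)|)\prec1$. Fix data for which this and the preceding bounds hold, and read $\prec$ under $P^*$. By Hoeffding's inequality, the resampled moments of orders one and two of $(\xi_t,W_{t,b}(1))$ are within $O_\prec(k^{-1/2})$ of their conditional means.

For $\iota=1$ this gives $\theta^*-\tilde\theta=\tilde\sigma W^*/(\tilde g\sqrt{kb})+O_\prec(1/n)$. In both cases it follows that $\sigma^{*2}/\tilde\sigma^2=1+U^*+O_\prec(1/k)$, and so
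$$T_n^*=W^*(1-U^*/2)+\hat\mu+O_\prec(1/k).\tag{A.25}$$

We apply Proposition 4.4 conditionally to the variables $i_1^*,\dots,i_k^*$, with $\nu=k$ and $B=1$. Since $W^*$ and $U^*$ are additive, (E3) is clear, and (E1) follows from the bound on the maximum.

*Condition (E2).* We have $E^*\cos(u\sqrt k\,\Delta_jW^*)=|\operatorname{av}_te^{iu\xi_t}|^2$. By (A.20) it suffices to show that, with probability $1-O(n^{-1})$,
$$1-|\operatorname{av}_te^{iu\xi_t}|\gtrsim\log^{-2}n\qquad\text{for }1\le|u|\le\sqrt k.\tag{A.26}$$

We first prove the population version. Let $\chi=\psi+\iota c$, with $|c|$ below a small constant, and let $F_b$ be the standardized version of $Q_b(\chi)$. Integrate by parts on $[-x_0,x_0]$, using Proposition 4.3 there and Chebyshev's inequality outside. This gives
$$|Ee^{iuF_b}-e^{-u^2/2}|\lesssim x_0^{-2}+(1+x_0|u|)\,b^{-1/2}\log b.$$
Choose $x_0$ large and then $c_1>0$ small. Then $|Ee^{iuF_b}|$ is bounded away from one for $1/2\le|u|\le c_1\sqrt b/\log n$. For larger $|u|$, take $j=\lfloor b/2\rfloor$ and combine $|Ee^{iuF_b}|^2\le E\cos(u\Delta_jF_b)$ with (A.21). Altogether,
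$$1-|Ee^{iuF_b}|\gtrsim\log^{-2}n\qquad\text{for all }|u|\ge1/2,\tag{A.27}$$
uniformly in $c$.

Next we show that, with probability $1-O(n^{-1})$,
$$\sup_{|v|\le n,\ |c|\le1}\Big|\operatorname{av}_te^{ivbM(\psi+c,I_{t,b})}-Ee^{ivQ_b(\psi+c)}\Big|\lesssim n^{-1/5}.\tag{A.28}$$
Replacing $X$ by $X^{[\ell]}$ causes a negligible error and makes the summands $(b+2\ell)$-dependent. They then split into $O(\sqrt n)$ groups, each consisting of at least a multiple of $\sqrt n$ independent terms. For fixed $(v,c)$, Hoeffding's inequality bounds the failure probability by $Cn\exp(-n^{1/10}/C)$. Take a union bound over a grid of mesh $n^{-4}$. This suffices, because by Markov's inequality the Lipschitz constant in $(v,c)$ is at most $n^3$ with probability $1-O(n^{-1})$.

Use (A.28) with $\psi+c=\tilde\psi$ and $v=u/(\tilde\sigma\sqrt b)$. On the events above, $c=o(1)$ and $\tilde\sigma=\tau+o(1)$, so the corresponding argument in (A.27) is $u(1+o(1))$. This proves (A.26).

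*Conclusion.* Proposition 4.4 and (A.25) now give, with probability $1-O(n^{-1})$,
$$\sup_x|P^*(T_n^*\le x)-\Psi(x;\hat\mu,\kappa^*,c^*)|\lesssim n^\varepsilon b/n.\tag{A.29}$$
Combine this with (A.24) and part (i). $\square$

**Proof of Theorem 4.6(iii).** We use (A.23) and (A.29) with $\varepsilon/6$ in place of $\varepsilon$. Both remainders are then $O(n^{-1+\varepsilon/3})$.

By (A.1) and (A.2), all lagged sample moments of order at most six and range at most $b$ have errors $O_\prec(n^{-1/2})$, uniformly. The same holds for the sample cumulants and for $a_0(\hat\psi)$. The other coefficients of $\hat\psi$ are exact.

In (3.1), fix the partition and the offsets, as in the proof of Lemma 4.2. The constraint $t_1\vee t_2\in J_1$ leaves at most $2|J_1|$ ways to fix the position of one block. The other blocks are reached through at most two links. So the sum over anchors of the absolute product of coefficients is $O(|J_1|\log^2n)$, uniformly in the offsets.

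There are $O(b^5)$ retained offsets. By (A.8), the omitted ones have total cumulant weight $O(b^{5-p})$. Hence
$$\hat C(t,m)-\operatorname{cum}(S_{t,m},S_{t,m},Q_n)\prec mb^5/\sqrt n,$$
uniformly in $t$ and $m$. Together with Lemma 4.1 and the bound on $\hat\mu$ above, this gives
$$|\hat\mu-\mu_0/\sqrt n|+|\hat\kappa-\kappa_n|+|\hat c-c_n|\prec b^5/n.\tag{A.30}$$

Write $T_n^\circ=T_n^*+h(T_n^*)$. The coefficients of the quadratic polynomial $h$ are $O_\prec(n^{-1/2})$. By (A.29), $P^*(|T_n^*|>\log n)\lesssim n^{-1+\varepsilon/3}$. On $[-2\log n,2\log n]$ the map $x\mapsto x+h(x)$ is increasing, with inverse $x-h(x)+O_\prec(1/n)$. Thus (A.29) and Taylor's formula give, with probability $1-O(n^{-1})$,
$$\begin{aligned}P^*(T_n^\circ\le x)&=\Psi(x;\hat\mu,\kappa^*,c^*)-\Phi'(x)h(x)+O(n^{-1+\varepsilon/3})\\&=\Psi(x;\hat\mu,\hat\kappa,\hat c)+O(n^{-1+\varepsilon/3}).\end{aligned}$$
This holds uniformly for $|x|\le\log n$, and by monotonicity for all $x$. Since $b^5\lesssim n^{5\varepsilon/6}$, the assertion follows from (A.23) and (A.30). $\square$
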